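# Memory Limits of Structural Risk Minimization for Learning Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural Risk Minimization (SRM) can learn a deterministic system in $\mathbb R^n$ from $N$ independent trajectories of length $T$. For Reproducing Kernel Hilbert Space (RKHS) classes with norm bound $M$ per coordinate, the known penalty has order $nM/\sqrt N$ and does not decrease with $T$. We study how far this can be improved, in the worst case over normalized kernels and $1$-Lipschitz losses, when $N$ is large enough for the bound to be nontrivial. For predictors that read only the current state, the penalty is optimal up to a constant at every horizon. If the predictor may carry $b$ bits along the test trajectory, then for all sufficiently long horizons the minimax excess risk has order $nM/\sqrt{N(1+b)}$. Memory thus multiplies the sample size, although the system is Markov and fully observed. For well-specified systems and the Euclidean loss, we find the minimax rate at every horizon up to the square root of a logarithm. Finally, for certain kernels and misspecified scalar systems, reaching the rate $M/\sqrt{NT}$ against clipped models requires nearly $T^2$ bits, whereas $O(T\log T)$ bits suffice against unclipped ones.

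## I. Introduction

Data about a physical system usually come as a collection of runs. Restarting an experiment is often costly, while letting it continue is cheap. It is therefore important to know how many independent samples one long trajectory is worth.

Stamouli, Chatzipantazis, and Pappas [1] give an SRM scheme for deterministic nonlinear dynamics with a random initial condition. Their guarantee needs neither stationarity nor mixing, but it counts each trajectory as a single sample. As directions for further work, they suggest exploiting the data within each trajectory and, separately, treating recurrent models. We show that these two directions are linked: without further assumptions, only a predictor with memory can benefit from the trajectory length.

Existing bounds that improve with $T$ use properties of the process, such as stability, ergodicity, hypercontractivity, or a small-ball condition [2]–[5]. Lower bounds for smooth differential equations are given in [6]. For i.i.d. vector-valued prediction, the dimension dependence of the contraction inequality [7] is known to be essentially tight for uniform convergence and for Empirical Risk Minimization (ERM) [8], [9]. Those results do not constrain arbitrary learners. Inference and prediction with finite memory are classical topics [10], [11], and strong lower bounds are known when memory is limited during training [12], [13]. In our setting, training is unrestricted and memory is limited only along the test trajectory. To our knowledge, the trade-off between these two resources has not been determined before.

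In this paper, we study this trade-off for the RKHS classes of [1]. Our contributions are as follows.

i) We prove lower bounds for all learners and all values of $n$, $N$, $T$, and the memory $b$, using Gaussian kernels of small bandwidth. At $b=0$ they show that the RKHS penalty of [1] is optimal in the worst case over kernels and losses, whenever it is nontrivial.

ii) We give a randomized SRM scheme that matches these bounds up to constants on sufficiently long horizons. It replaces $N$ by $Nb$ in the penalty.

iii) For convex Lipschitz losses and unclipped models, we give an explicit scheme valid at every horizon. It is nearly optimal for well-specified systems under the Euclidean loss.

iv) We prove that the long horizon in ii) cannot be dropped. For a suitable kernel, competing with the clipped models of [1] at polynomial horizons requires nearly quadratically more memory than competing with unclipped ones.

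The proofs are collected in Appendix B. Throughout, $c,C>0$ denote universal constants, $\asymp$ denotes equality up to such constants, and $a\wedge a'=\min\{a,a'\}$.

## II. SRM with Memoryless Predictors

We first recall the setting of [1]. A *system* is a pair $(f_*,\mathcal D)$ generating trajectories
$$x_{t+1}=f_*(x_t)\in\mathbb R^n,\qquad x_0=\xi\sim\mathcal D .$$
The dataset $S$ consists of $N$ independent trajectories $x_{0:T}$.

**Assumption 1.** Almost surely, $\|x_t\|_2\le B$ for $t=0,\dots,T$, where $B$ is known.

**Assumption 2.** The loss $\ell:\mathbb R^n\to\mathbb R_+$ satisfies $\ell(0)=0$ and is $L$-Lipschitz on the ball of radius $2B$.

The loss of a map $f$ on one trajectory and its risk are
$$\mathcal L_\xi(f)=\frac1T\sum_{t=0}^{T-1}\ell\big(f(x_t)-x_{t+1}\big),\qquad \mathrm{er}[f]=\mathbb E_\xi\,\mathcal L_\xi(f).$$
Let $\mathrm{clip}_\tau$ be the Euclidean projection onto the centered ball of radius $\tau$. The clipped version of $f$ is $\bar f=\mathrm{clip}_B\circ f$.

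We call a continuous positive semidefinite kernel *normalized* if $\kappa(x,x)\le1$ for all $x$. An example is the Gaussian kernel $\kappa_\gamma(x,x')=e^{-\gamma\|x-x'\|_2^2}$. If $\mathbb H$ is the RKHS of $\kappa$, we write
$$\mathcal F(\kappa,M)=\{f=(f_1,\dots,f_n):\ \|f_l\|_{\mathbb H}\le M\ \text{for all } l\}.$$

Consider a hierarchy $\mathcal F_k=\mathcal F(\kappa_k,M_k)$, $k=1,\dots,K$, with normalized kernels. If we penalize by the norm bounds $M_k$, the guarantee of [1, Theorems 2 and 3] says that with probability at least $1-\delta$,
$$\mathrm{er}[\bar f_S^{\rm SRM}]\le\min_k\Big(\inf_{f\in\mathcal F_k}\mathrm{er}[\bar f]+\frac{CLnM_k}{\sqrt N}\Big)+CLB\sqrt{\frac{\ln(2K/\delta)}{N}}.\tag{1}$$

We will use the version for one class in expectation. Absorbing the $1$-Lipschitz clipping map into the loss, symmetrization and the contraction inequality [7] give
$$\mathbb E\,\mathrm{er}[\bar f_S^{\rm ERM}]\le\inf_{f\in\mathcal F(\kappa,M)}\mathrm{er}[\bar f]+\frac{2\sqrt2\,LnM}{\sqrt N}.\tag{2}$$
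The zero predictor has excess risk at most $LB_0$, where $B_0:=B\wedge\sqrt nM$. A bound is nontrivial when it is below this level.

## III. SRM with Finite Memory

In Subsection III-A we formulate the problem. In Subsections III-B and III-C we give a lower bound and a matching SRM scheme.

### A. Learning Problem with Finite Memory

**Definition 1.** For an integer $b\ge0$, a *$b$-bit predictor* $P$ has a memory $s_t$ with at most $2^b$ values, starts from a fixed $s_0$, and evolves as
$$\hat x_{t+1}=g_t(s_t,x_t),\qquad s_{t+1}=u_t(s_t,x_t,x_{t+1}).$$
Its risk on a fresh trajectory is $\mathrm{er}[P]=\mathbb E_\xi\frac1T\sum_{t<T}\ell(\hat x_{t+1}-x_{t+1})$. A *$b$-bit learner* is a possibly randomized rule that maps $S$ to a $b$-bit predictor $P_S$.

The maps $g_t,u_t$ are arbitrary measurable functions and may depend on the whole dataset. Only the information retained about earlier transitions of the test trajectory is charged. The schemes of [1] are $0$-bit learners.

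**Problem 1.** For $L=1$, determine
$$\mathcal E(N,T,b)=\sup_{\kappa,\ell}\ \inf_{b\text{-bit learners}}\ \sup_{(f_*,\mathcal D)}\Big(\mathbb E\,\mathrm{er}[P_S]-\inf_{f\in\mathcal F(\kappa,M)}\mathrm{er}[\bar f]\Big),$$
where $\kappa$ is normalized and Assumptions 1 and 2 hold. Determine also the well-specified version $\mathcal E_{\rm ws}(N,T,b)$, in which $\ell=\|\cdot\|_2$ and $f_*\in\mathcal F(\kappa,M)$.

### B. Lower Bound for Finite Memory

**Theorem 1 (Lower Bound for All Learners).** Fix $n,N,T\ge1$, $b\ge0$, and $B,M>0$. For all sufficiently large $\gamma$, the following hold.

i) Let $\ell=\|\cdot\|_2$. For every $b$-bit learner there is a system satisfying Assumption 1, with $f_*\in\mathcal F(\kappa_\gamma,M)$, such that
$$\mathbb E\,\mathrm{er}[P_S]\ge c\left(B_0\wedge\frac{\sqrt n\,M}{\sqrt{N\min\{T,1+b/n\}}}\right).$$

ii) There is a $1$-Lipschitz loss, depending only on $n$, such that for every $b$-bit learner some system satisfying Assumption 1 has
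$$\mathbb E\,\mathrm{er}[P_S]-\inf_{f\in\mathcal F(\kappa_\gamma,M)}\mathrm{er}[\bar f]\ge c\left(B_0\wedge\frac{nM}{\sqrt{N\min\{T,1+b\}}}\right).$$

**Remark 1.** At $b=0$, part ii) matches (2) in $n$, $M$, $N$, and $T$. No analysis of the dependence within trajectories can therefore improve (2) under the assumptions of [1], and neither can a different memoryless algorithm. The bandwidth depends on the parameters, which is appropriate because (2) is the same for all bandwidths. We make no claim about a fixed kernel. The loss in ii) need not be convex. Its construction uses a code, in the spirit of [9].

### C. SRM Method with Finite Memory

One might expect $b$ bits to add about $b$ samples to the dataset. The next theorem shows that they multiply its size by $b$.

**Theorem 2 (SRM with Finite Memory).** For every $b\ge2$ and $\eta>0$ there is $T_0(b,\eta)$ with the following property. Let $T\ge T_0(b,\eta)$, let $\ell$ satisfy Assumption 2, and let $\mathcal F_k=\mathcal F(\kappa_k,M_k)$, $k\le K$, have normalized kernels. Then there is a $b$-bit learner such that, for every system satisfying Assumption 1,
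$$\mathbb E\,\mathrm{er}[P_S]\le\min_k\Big(\inf_{f\in\mathcal F_k}\mathrm{er}[\bar f]+\frac{CLnM_k}{\sqrt{Nb}}\Big)+\frac{CLB\ln K}{Nb}+\eta LB.\tag{3}$$

Compared with (1), the cost of choosing the class also falls, from order $\sqrt{\ln K/N}$ to order $\ln K/(Nb)$. The theorem is information-theoretic: the scheme is not computationally efficient, and $T_0$ is very large.

The learner draws $2^{b-1}$ models from a randomized SRM rule. The predictor then uses its memory to follow the best of them on the test trajectory. The rule is differentially private with a parameter of order $b$. As a result, the best draw is as good in expectation as a draw from the same rule trained with the test trajectory included.

The use of privacy in this way is due to Bhaskara et al. [14, Lemma 5], who treat two draws. We extend it to lists of any size and combine it with the exponential mechanism [15], chaining [16], and random projections as in private linear prediction [17]. The selection step uses run tests [10] at a random time scale [18], [19].

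## IV. Explicit Bounds at Finite Horizons

At moderate horizons, the value of memory depends on whether the competing models are clipped.

### A. Unclipped Models and Well-Specified Systems

**Theorem 3 (Explicit Scheme for Convex Losses).** Let $\ell$ be convex and $L$-Lipschitz on $\mathbb R^n$, let $\kappa$ be normalized, and let $m\in\{1,\dots,T\}$. Suppose that $m=1$ or $b\ge nm\log_2(17m)$. Then there is a $b$-bit learner such that, for every system satisfying Assumption 1,
$$\mathbb E\,\mathrm{er}[P_S]\le\inf_{f\in\mathcal F(\kappa,M)}\mathrm{er}[f]+\frac{5L\sqrt n\,M}{\sqrt{Nm}}.$$

The learner takes one proximal step per training trajectory, in the spirit of biased regularization for meta-learning [20]. The predictor corrects the resulting model by quantized online gradient descent [21] on $m$ random sign features [22].

Theorems 1–3 give the following answer to Problem 1.

**Corollary 1 (Minimax Rates).** Fix $n,N,b,B,M$. For all sufficiently large $T$, and for every $T$ if $b=0$,
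$$\mathcal E(N,T,b)\asymp B_0\wedge\frac{nM}{\sqrt{N(1+b)}},\qquad \mathcal E_{\rm ws}(N,T,b)\asymp B_0\wedge\frac{\sqrt n\,M}{\sqrt{N(1+b/n)}}.$$
For every $T$, with $h=\min\{T,1+b/n\}$,
$$c\Big(B_0\wedge\frac{\sqrt n\,M}{\sqrt{Nh}}\Big)\le\mathcal E_{\rm ws}(N,T,b)\le C\sqrt n\,M\sqrt{\frac{\ln(2h)}{Nh}}.$$

### B. Clipped Models

Theorem 3 competes with $f$, whereas (1) and (3) compete with $\bar f$. This difference matters even for scalar systems under the absolute loss.

**Theorem 4 (Memory Cost of Clipping).** Let $n=1$, $\ell=|\cdot|$, $b,T\ge1$, and $3B\le M\le B\sqrt N$. There is a normalized kernel $\kappa$, depending on these parameters, such that for every $b$-bit learner some system satisfying Assumption 1 has
$$\mathbb E\,\mathrm{er}[P_S]-\inf_{f\in\mathcal F(\kappa,M)}\mathrm{er}[\bar f]\ge\frac{cM}{\sqrt N\;b^{1/4}\ln^2(2bT)}.$$

**Remark 2.** Under these conditions, consider the target excess risk $5M/\sqrt{NT}$. Against unclipped models, $\lceil T\log_2(17T)\rceil$ bits suffice by Theorem 3. Against clipped models, $cT^2/\ln^8(2T)$ bits are necessary. Theorem 4 also shows that, for large $b$, the rate $CM/\sqrt{Nb}$ of Theorem 2 requires $T\ge\exp(cb^{1/8})$.

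The proof uses the kink created by clipping, which correlates with a rapidly oscillating function of a linear form. A related correlation between a ReLU and a parity appears in [23]. We show that the oscillating function is a two-source extractor and then apply [13]. The exponential sums involved are related to those of [24]. We bound them by Beckner's complex hypercontractive inequality [25].

## V. Future Work

We do not know whether the logarithm in Corollary 1 is necessary at polynomial horizons. We also do not prove a matching upper bound for Theorem 4, and our $T_0$ is far above the horizon shown to be necessary in Remark 2. Finally, the corresponding rates for the neural network classes of [1] remain to be determined.

## Appendix

### A. Auxiliary Results

The first two facts are elementary.

**Fact 1 (Gibbs sampling).** Let $I\in\{1,\dots,m\}$ have probabilities proportional to $e^{-\lambda V_i}$. Then $\mathbb E V_I\le\min_iV_i+(\ln m)/\lambda$. If the scores change by amounts lying in a common interval of length $\tau$, each probability changes by a factor in $[e^{-\lambda\tau},e^{\lambda\tau}]$.

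**Fact 2.** Let $G$ be an isonormal process on $\mathbb H$, that is, a centered Gaussian process with $\mathbb E\,G(v)G(w)=\langle v,w\rangle$. Then
$$\|w\|\,\mathbb E[G(v)\operatorname{sign}G(w)]=\sqrt{2/\pi}\,\langle v,w\rangle .$$

We write $\phi(x)=\kappa(x,\cdot)$, so that $\|\phi(x)\|\le1$ and $v(x)=\langle v,\phi(x)\rangle$.

**Fact 3 (Beckner [25]).** Let $0<|\rho|\le1$ and $p=1+\rho^2$. Let $a,\omega$ be independent and uniform on $\{\pm1\}^d$. For all complex-valued functions $F,G$,
$$\Big|\mathbb E\Big[F(a)G(\omega)\prod_{l=1}^d(1+\mathrm i\rho\,a_l\omega_l)\Big]\Big|\le\|F\|_p\|G\|_p .$$
This is the bilinear form of the statement that the noise operator with parameter $\mathrm i\sqrt{p-1}$ is a contraction from $L^p$ to $L^{p/(p-1)}$.

**Fact 4 (Garg, Raz, and Tal [13]).** There is $c_0>0$ with the following property. Let $\Phi:A\times X\to\{\pm1\}$ be a finite matrix, and let $k\ge k'\ge1/c_0$ be integers. Suppose that every submatrix with at least $2^{-k}|A|$ rows and at least $2^{-k}|X|$ columns has mean at most $2^{-k'}$ in absolute value. Draw $\omega$ uniformly from $X$, and let a branching program read a stream of samples $(a,\Phi(a,\omega))$ with i.i.d. uniform $a\in A$. If the program has width at most $2^{c_0k^2}$ and length at most $2^{c_0k'}$, it outputs $\omega$ with probability at most $2^{-c_0k'}$.

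### B. Proofs

#### 1) Proof of Theorem 1

We draw the system at random and bound the average excess risk. Some realization then satisfies the same bound.

*Periodic orbits.* Set $r=n$ for part i) and $r=1$ for part ii). Let
$$T'=\lceil T/2\rceil,\qquad m=\min\{T',\lfloor2b/r\rfloor+1\}\le2\min\{T,1+b/r\}.$$
For $j\le2N$ and $i\in\mathbb Z_m$, take distinct *query* states $o_{ji}$ of norm less than $\eta$ and independent uniform words $\omega_{ji}\in\{\pm1\}^r$. Each word determines an offset $y_{ji}$ of norm $\Delta\le B/2$, specified below. Put
$$f_*(o_{ji})=o_{ji}+y_{ji},\qquad f_*(o_{ji}+y_{ji})=o_{j,i+1}.\tag{4}$$
The offsets range over a finite set. So, for small $\eta$, the $4Nm$ states in (4) are distinct and have norm at most $B$. Let $\mathcal D$ be uniform on the states $o_{j0}$.

Suppose that each prediction at a query $o_{ji}$ is converted into a guess of $\omega_{ji}$. With probability at least $1/2$, the test orbit is absent from $S$. Condition on such an orbit, on $S$, and on the learner's randomness. The $mr$ bits of the orbit are still independent and uniform.

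Consider one complete lap of $m$ queries, and let $s$ be the memory at its start. The guess of each bit is a function of $s$ and the earlier bits of the lap. Let $\bar p$ be the average error probability of these guesses and $h_2$ the binary entropy. The chain rule, Fano's inequality, and concavity give
$$mr-H(s)\le H(\text{bits}\mid s)\le mr\,h_2(\bar p).$$
If $m<T'$, then $H(s)\le b\le mr/2$. If $m=T'$, there is only one lap and $H(s)=0$. In both cases $h_2(\bar p)\ge1/2$, so $\bar p\ge1/10$. Complete laps contain $m\lfloor T'/m\rfloor\ge T/4$ queries. Hence
$$\mathbb E\Big[\frac1T\sum_{\text{queries}}(\text{fraction of wrongly guessed bits})\Big]\ge\frac1{80}.\tag{5}$$

*Part i).* Take $y_{ji}=\Delta\omega_{ji}/\sqrt n$, where
$$\Delta=\frac B2\wedge\frac{\sqrt nM}{\sqrt{32Nm}}.$$
For small $\eta$, every coordinate of every state is at most $2\Delta/\sqrt n$ in absolute value. For large $\gamma$, the Gram matrix of the states is at least $I/2$, for each of the finitely many realizations.

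Let $f_*$ be the coordinatewise minimum-norm interpolant of (4). Each coordinate has squared norm at most $2\cdot4Nm\cdot4\Delta^2/n\le M^2$. Guess each bit by the sign of the corresponding coordinate of $\hat x-o_{ji}$. Since $\|\cdot\|_2\ge\|\cdot\|_1/\sqrt n$, the loss is at least $\Delta$ times the fraction of wrong guesses. By (5), the risk is at least $\Delta/80$.

*Part ii).* For $n<16$ the claim follows from part i). Otherwise let $n'=\lfloor n/2\rfloor$ and $p=\lfloor n'/8\rfloor\ge n/32$.

Greedy packing and Hoeffding's inequality give $e^{n'/8}\ge2^p$ words in $\{\pm1\}^{n'}$ at pairwise Hamming distance at least $n'/4$. After normalization, we obtain unit vectors $u(\omega)$, $\omega\in\{\pm1\}^p$, supported on the first $n'$ coordinates and at pairwise distance at least $1$. Denote $2p$ of the remaining standard basis vectors by $e_{k,+},e_{k,-}$, $k\le p$. Define
$$\mathcal C=\{\tau(u(\omega)-e_{l,\omega_l}):\ \tau\ge0,\ \omega\in\{\pm1\}^p,\ l\le p\},\qquad \ell(z)=\operatorname{dist}(z,\mathcal C).$$
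This loss is $1$-Lipschitz and vanishes at $0$. We claim that
$$\operatorname{dist}(\mathcal C+\Delta e_{k,+},\ \mathcal C+\Delta e_{k,-})\ge\Delta/2.\tag{6}$$
By scaling, assume $\Delta=1$. Suppose that the vector
$$\tau(u(\omega)-e_{l,\omega_l})+e_{k,+}-\tau'(u(\omega')-e_{l',\omega'_{l'}})-e_{k,-}$$
has norm less than $1/2$. Its $(k,+)$ coordinate forces $(l,\omega_l)=(k,+)$ and $\tau>1/2$. Its $(k,-)$ coordinate forces $(l',\omega'_{l'})=(k,-)$ and $\tau'>1/2$. Thus $\omega\ne\omega'$, and
$$\|\tau u(\omega)-\tau'u(\omega')\|_2^2\ge\tau\tau'\|u(\omega)-u(\omega')\|_2^2>1/4.$$
This contradiction proves (6).

Partition the pairs $(j,i)$ into $Q=\lceil2Nm/p\rceil$ groups of size at most $p$. If $(j,i)$ is the $k$-th member of its group, set $y_{ji}=\Delta e_{k,\omega_{ji}}$, where
$$\Delta=\frac B2\wedge M\sqrt{\frac{n'}{2Q}}\ \ge\ c\Big(B_0\wedge\frac{nM}{\sqrt{Nm}}\Big).$$
Set $f_*=0$ outside the states in (4). Guess the bit for which the prediction would incur the smaller loss. By (6), a wrong guess costs at least $\Delta/4$. By (5), the learner's risk is at least $\Delta/320$.

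It remains to exhibit a model with small risk. Let $\omega^v\in\{\pm1\}^p$ list the bits of group $v$, padded if necessary. Fix distinct centers $z_v$ of norm less than $\eta$, and set
$$f=\Delta\sum_{v=1}^Qu(\omega^v)\,\kappa_\gamma(z_v,\cdot).$$
For large $\gamma$, the Gram matrix of the centers is at most $2I$. Each coordinate of $f$ then has squared norm at most $2Q\Delta^2/n'\le M^2$.

Given a large $\gamma$, place the queries of group $v$ sufficiently close to $z_v$. For every realization, $f$ is then within $\eta$ of $\Delta u(\omega^v)$ at these queries, and within $\eta$ of $0$ at all non-query states. Clipping is inactive, and $\Delta u(\omega^v)-y_{ji}\in\mathcal C$ for every member of group $v$. Hence $\mathrm{er}[\bar f]\le2\eta$. Taking $\eta$ small completes the proof. ∎

#### 2) Proof of Theorem 2

We first show that a small automaton can follow the best model in a list.

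**Lemma 1.** For every $R\ge2$, $\eta>0$, and sufficiently large $T$, there is a random time-varying automaton with $2R$ states with the following property. For each fixed sequence $z_0,\dots,z_{T-1}\in[0,1]^R$, it chooses $I_t$ before reading $z_t$, and
$$\mathbb E\,\frac1T\sum_tz_t(I_t)\le\min_i\frac1T\sum_tz_t(i)+\eta .$$

*Proof.* Let $r,Q,J$ be positive integers with $r\mid Q$, and first assume $T=Q^J$. Draw $j$ uniformly from $\{0,\dots,J-1\}$. Divide time into $Q^j$ equal blocks, and each block into $Q$ equal rounds. Group the rounds of each block into trials of $r$ consecutive rounds.

The automaton follows a leader, which is reset at the start of each block. Each trial has a uniformly random challenger $i$. In each round, at a uniformly random time $t$, the challenger passes a test with probability $1-z_t(i)/2$. If it passes all $r$ tests, it becomes the leader at the end of the trial. All random choices are made in advance, so the state consists of the leader and one flag.

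Suppose first that all rounds of a block have the same mean loss vector $\mu$. The first successful trial ends after at most $r2^r$ rounds in expectation. In any later trial, the leader has law proportional to $(1-\mu(i)/2)^r$. The function $-\ln(1-x/2)$ has derivative at least $1/2$. So Fact 1 bounds the expected average loss on the block by
$$\min_i\mu(i)+\frac{2\ln R}r+\frac{r2^r}Q .$$

In general, let $\mu_j$ be the mean loss vector of the block of length $Q^{J-j}$ containing a uniformly random time. Then $(\mu_j)_{j\le J}$ is a martingale in $[0,1]^R$, so $\sum_j\mathbb E\|\mu_{j+1}-\mu_j\|_2^2\le R$. At the random scale $j$, we get $\mathbb E\|\mu_{j+1}-\mu_j\|_\infty\le\sqrt{R/J}$.

Couple the $Q$ tests in a block with tests based on the block mean. This changes the expected average loss by at most $Q\sqrt{R/J}$. Replacing round means by the block mean in the loss costs another $\sqrt{R/J}$. The average of the blockwise minima is at most the global minimum. The regret is therefore at most
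$$\frac{2\ln R}{r}+\frac{r2^r}{Q}+(Q+1)\sqrt{R/J}.$$
Choose $r$, then $Q$, then $J$ so that this is at most $\eta/2$. For $T\ge2Q^J/\eta$, repeat the automaton on consecutive segments of length $Q^J$. The remaining steps cost at most $\eta/2$. ∎

Set $R=2^{b-1}$ and $\varepsilon=\ln R\ge b/3$.

*Step 1: A random tree for each class.* Fix $k$ and drop it from the notation. Let $J\ge0$ be the smallest integer with $n\,256^{J+1}>Nb$. Put
$$D_j=256^j,\qquad\delta_j=\sqrt nM\,16^{-j},\qquad\tau_j=4^{J-j}\delta_j .$$
Then $\delta_J\le16nM/\sqrt{Nb}$, and $nD_J\le Nb$ if $J\ge1$. Draw independent isonormal processes $G_i$, independently of the data, and let
$$\mathcal G_j=\Big\{x\mapsto\sqrt{\tfrac\pi2}\,\frac M{D_j}\sum_{i=1}^{D_j}\sigma_i\,G_i(\phi(x))\ :\ \sigma_i\in\{\pm1\}^n\Big\}.$$
Thus $\ln|\mathcal G_j|\le nD_j$.

Build a tree of depth $J$ whose root is the function $p_0=0$. The children of a node $p_{j-1}$ are
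$$p_j=p_{j-1}+\mathrm{clip}_{\tau_j}(g-p_{j-1}),\qquad g\in\mathcal G_j .$$
Two leaves below the same node of depth $j-1$ differ pointwise by at most $2\sum_{i\ge j}\tau_i\le3\tau_j$.

Fix $f\in\mathcal F_k$. Independently over $i$, choose signs with
$$\mathbb E[\sigma_{il}\mid G_i]=\frac{\|f_l\|}M\operatorname{sign}G_i(f_l).$$
Let $g_j\in\mathcal G_j$ be the resulting functions, and let $g_0=0$. By Fact 2, for $j\ge1$ the vector $g_j(x)$ is an average of $D_j$ i.i.d. vectors with mean $f(x)$ and fourth moment at most $Cn^2M^4$. Hence $\mathbb E\|g_j(x)-f(x)\|_2^4\le C\delta_j^4$ for every $x$. This also holds for $j=0$.

Along the path defined by $g_1,\dots,g_J$, we have pointwise
$$\|p_j-g_j\|_2=(\|p_{j-1}-g_j\|_2-\tau_j)_+\le\|p_{j-1}-g_{j-1}\|_2+(\|g_j-g_{j-1}\|_2-\tau_j)_+ .$$
Using $(u-\tau)_+\le u^4/\tau^3$ and $\delta_j^4/\tau_j^3=4^{j-J}\delta_J$, we obtain $\mathbb E\|p_J(x)-f(x)\|_2\le C\delta_J$. Therefore
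$$\mathbb E\min_{\text{leaves }p}\mathrm{er}[\bar p]\le\mathrm{er}[\bar f]+CL\delta_J.\tag{7}$$

*Step 2: A randomized SRM rule.* For a dataset $S'$ and a node $v$, let $V_{S'}(v)$ be the minimum of $\sum_{\xi\in S'}\mathcal L_\xi(\bar p)$ over the leaves $p$ below $v$. Within tree $k$, set
$$\lambda_j=\frac{2^{j-J}\varepsilon}{24L\tau_j},\qquad\rho_k=\sum_{j=1}^J\frac{nD_j}{\lambda_j}.$$
Since $\tau_jD_j=4^{j-J}\delta_JD_J$, we have $\rho_k\le144NL\delta_J$. Set also $\lambda_0=\varepsilon/(8LB)$.

Draw $k$ with probability proportional to $\exp(-\lambda_0[V_{S'}(\mathrm{root}_k)+\rho_k])$. Then descend tree $k$, choosing a child $v$ at depth $j$ with probability proportional to $\exp(-\lambda_jV_{S'}(v))$. Let $\pi_{S'}$ be the law of the resulting leaf. Applying Fact 1 at each level gives
$$\mathbb E_{p\sim\pi_{S'}}\sum_{\xi\in S'}\mathcal L_\xi(\bar p)\le\min_k\big(V_{S'}(\mathrm{root}_k)+\rho_k\big)+\frac{\ln K}{\lambda_0}.\tag{8}$$

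Now let $S'$ consist of $S$ and one more trajectory $\xi$, with all parameters unchanged. The root scores change by amounts in $[0,2LB]$. The scores of siblings at depth $j$ change by amounts in a common interval of length $3L\tau_j$. Since $2LB\lambda_0+\sum_j3L\tau_j\lambda_j\le\varepsilon/2$, Fact 1 gives
$$R^{-1/2}\le\pi_{S'}(p)/\pi_S(p)\le R^{1/2}\quad\text{for every leaf }p.\tag{9}$$

*Step 3: The list.* The learner draws $p^1,\dots,p^R$ independently from $\pi_S$. If a set $A$ of leaves has $\pi_S(A)=a$, then (9) gives
$$\pi_{S'}(A)\ge\frac a{a+R(1-a)}\ge a^R .$$
The last inequality holds because $a^R+Ra^{R-1}(1-a)\le1$. Apply this to $A=\{p:\mathcal L_\xi(\bar p)>u\}$ and integrate over $u\ge0$. We get
$$\mathbb E\big[\min_{i\le R}\mathcal L_\xi(\bar p^i)\ \big|\ S,\xi,\text{trees}\big]\le\mathbb E_{p\sim\pi_{S'}}\mathcal L_\xi(\bar p).$$

Let $\xi$ be the test trajectory. The $N+1$ trajectories in $S'$ are exchangeable, and $\pi_{S'}$ is symmetric in them. So the expectation of the right-hand side equals that of the left-hand side of (8) divided by $N+1$. Given the trees,
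$$\mathbb E\,V_{S'}(\mathrm{root}_k)\le(N+1)\min_{\text{leaves }p\text{ of tree }k}\mathrm{er}[\bar p].$$
Together with (7), this bounds $\mathbb E\min_i\mathcal L_\xi(\bar p^i)$ by the right-hand side of (3) without its last term.

Finally, apply Lemma 1 with accuracy $\eta/2$ to $z_t(i)=\ell(\bar p^i(x_t)-x_{t+1})/(2LB)$, and predict $\bar p^{I_t}(x_t)$. This uses $2R=2^b$ states and adds at most $\eta LB$ to the risk. ∎

#### 3) Proof of Theorem 3

Equip $\mathbb H^n$ with its product Hilbert norm, and fix $f\in\mathcal F(\kappa,M)$, so that $\|f\|^2\le nM^2$. Set
$$\alpha=\frac{\sqrt nM}{L\sqrt{Nm}},\qquad\lambda=\frac3{\alpha m}.$$

*Training.* Let $w_0=0$ and $w_i=\arg\min_w\big(\mathcal L_{\xi_i}(w)+\lambda\|w-w_{i-1}\|^2\big)$. Strong convexity gives
$$\mathcal L_{\xi_i}(w_i)+\lambda\|w_i-w_{i-1}\|^2\le\mathcal L_{\xi_i}(f)+\lambda\|f-w_{i-1}\|^2-\lambda\|f-w_i\|^2 .$$
The learner keeps $w=w_I$, with $I$ uniform on $\{0,\dots,N\}$. For a fresh trajectory $\xi$, let $v$ minimize $\mathcal L_\xi(w+v)+\lambda\|v\|^2$. Sum the last inequality over $i\le N+1$, using an additional independent trajectory for the analysis. This yields
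$$\mathbb E\big[\mathcal L_\xi(w+v)+\lambda\|v\|^2\big]\le\mathrm{er}[f]+\lambda nM^2/N.\tag{10}$$

*Sketching.* Draw independent isonormal processes $G_1,\dots,G_m$. Define $z(x)\in\mathbb R^m$ and $U^*\in\mathbb R^{n\times m}$ by
$$z_i(x)=\frac{\|\phi(x)\|}{\sqrt m}\operatorname{sign}G_i(\phi(x)),\qquad U^*_{li}=\sqrt{\frac\pi{2m}}\,G_i(v_l).$$
Then $\|z(x)\|_2\le1$. Condition on $w$ and $\xi$. By Fact 2, $U^*z(x)$ is an unbiased estimate of $v(x)$, and
$$\mathbb E\|U^*z(x)-v(x)\|_2^2\le2\|v\|^2/m,\qquad\mathbb E\|U^*\|_F^2\le2\|v\|^2 .$$

*Prediction.* Predict $\hat x_{t+1}=w(x_t)+U_tz(x_t)$. Set $U_t=0$ whenever $m\mid t$. Between resets, update $U_{t+1}=U_t-\alpha Z_t$, where $Z_t$ is defined as follows. Take a subgradient $\zeta_t$ of $\ell$ at $\hat x_{t+1}-x_{t+1}$. Round each entry of $\zeta_tz(x_t)^\intercal$ at random, without bias, to a neighboring multiple of $L/\sqrt{nm}$. The random thresholds are drawn in advance. Then $\mathbb E\|Z_t\|_F^2\le2L^2$.

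Expand $\|U_t-\alpha Z_t-U^*\|_F^2$, use convexity, and sum within each of the at most $2T/m$ blocks. The expected average regret against $U^*$ is at most $\|U^*\|_F^2/(\alpha m)+\alpha L^2$. The expected loss on $\xi$ is therefore at most
$$\mathcal L_\xi(w+v)+L\sqrt{\frac2m}\,\|v\|+\frac{2\|v\|^2}{\alpha m}+\alpha L^2\le\mathcal L_\xi(w+v)+\lambda\|v\|^2+\frac32\alpha L^2 .$$
By (10), the excess risk is at most $4.5L\sqrt nM/\sqrt{Nm}$.

*Memory.* If $m=1$, then $U_t$ is always zero. In general, $Z_t$ is an integer matrix in units of $L/\sqrt{nm}$, with entrywise $\ell_1$ norm at most $2nm$. So $U_t$ takes at most $2^{nm}\binom{(2m+1)nm}{nm}\le(17m)^{nm}$ values. ∎

#### 4) Proof of Corollary 1

Theorem 1 gives all the lower bounds, and the zero predictor gives the upper bound $B_0$.

For $\mathcal E$, use (2) if $b\le1$. If $b\ge2$, use Theorem 2 with $K=1$ and $\eta=nM/(B\sqrt{Nb})$. For $\mathcal E_{\rm ws}$, take the better of this bound and Theorem 3 with $m=1$.

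For the last upper bound, apply Theorem 3 with
$$m=\max\{1,\lfloor(h-1)/\log_2(17h)\rfloor\}\ge ch/\ln(2h).\qquad∎$$

#### 5) Proof of Theorem 4

We fix a large constant $C_1$, and then a sufficiently large constant $C_0$. Let $r=\lceil C_0\ln(2bT)\rceil$. If $b^{1/4}\le r$, the claim follows from Theorem 1 i).

Otherwise, let $q$ be the smallest positive even integer with $d:=q^2r\ge C_1\sqrt b$. Then $d\le4C_1\sqrt b$. By the choice of $C_0$, we may assume that $r$ exceeds any fixed multiple of $\ln(dT)$.

*Step 1: A square wave that correlates with a kink.* Let $H\sim\mathrm{Bin}(d,1/2)$, and let $\chi(j)=\pm(-1)^{\lfloor j/q\rfloor}$, with the global sign to be chosen. The tent function
$$(j-d/2)_+-2(j-d/2-q/2)_++(j-d/2-q)_+$$
is nonnegative, sums to $q^2/4$ over the integers, and vanishes outside $(d/2,d/2+q)$. On that interval $\chi$ is constant, because $q$ divides $d/2$. Also $\Pr(H=j)\ge c/\sqrt d$ there, because $q\le\sqrt d$. So for some $u\in\{d/2,\ d/2+q/2,\ d/2+q\}$ and some choice of the global sign,
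$$\mathbb E[(H-u)_+\chi(H)]\ge cq^2/\sqrt d=c\sqrt d/r.\tag{11}$$

For $a,\omega\in\{\pm1\}^d$, let $H(a,\omega)=(d-\langle a,\omega\rangle)/2$ be their Hamming distance. Put $\Phi(a,\omega)=\chi(H(a,\omega))$. Since $\chi(j+q)=-\chi(j)$, Fourier expansion on $\mathbb Z_{2q}$ and Parseval's identity give
$$\Phi(a,\omega)=\sum_\theta\hat\chi_\theta\,e^{\mathrm i\theta\langle a,\omega\rangle},\qquad\sum_\theta|\hat\chi_\theta|\le\sqrt q.\tag{12}$$
Here $\theta$ ranges over the values $\pi j/(2q)$ with $j$ odd and $|j|<q$.

*Step 2: The square wave is an extractor.* Let $A,W\subseteq\{\pm1\}^d$ have densities whose product is at least $e^{-d/4}$. Write
$$e^{\mathrm i\theta\langle a,\omega\rangle}=\prod_l(\cos\theta+\mathrm i\sin\theta\;a_l\omega_l),$$
and factor out of each bracket the term of larger modulus. Up to unimodular factors depending on $a$ alone or on $\omega$ alone, the product equals
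$$(1-s)^{d/2}\prod_l(1+\mathrm i\rho\,a_l\omega_l),$$
where $0<|\rho|\le1$ and
$$s=\frac{\rho^2}{1+\rho^2}=\min\{\sin^2\theta,\cos^2\theta\}\ge q^{-2}.$$
For $p=1+\rho^2$, the indicator of a set of density $\nu$, divided by $\nu$, has $L^p$ norm $\nu^{-s}$. By Fact 3, the mean of $e^{\mathrm i\theta\langle a,\omega\rangle}$ on $A\times W$ has modulus at most $e^{-sd/2}e^{sd/4}\le e^{-r/4}$. Thus
$$|\mathbb E_{A\times W}\Phi|\le\sqrt q\,e^{-r/4}\le2^{-r/4}.\tag{13}$$

Choose greedily a code $X\subseteq\{\pm1\}^d$ with all pairwise distances in $[d/100,99d/100]$. Each codeword excludes at most $2e^{0.06d}$ words, so $X$ has density at least $e^{-d/12}$. By (13), Fact 4 applies to $\Phi$ on $\{\pm1\}^d\times X$ with $k=\lfloor d/12\rfloor$ and $k'=\lfloor r/4\rfloor$. Our choice of constants ensures that it covers width $2^{b+1}$ and length $T$.

*Step 3: Prediction is hard.* For distinct $\omega,\omega'\in X$ at distance $D$,
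$$\mathbb E_a\,e^{\mathrm i\theta\langle a,\omega\rangle+\mathrm i\theta'\langle a,\omega'\rangle}=\cos^{d-D}(\theta+\theta')\cos^D(\theta-\theta').$$
The numbers $\theta\pm\theta'$ are multiples of $\pi/q$ in $(-\pi,\pi)$, and they are not both zero. So this expression has modulus at most $\cos(\pi/q)^{d/100}\le e^{-r/100}$. By (12),
$$|\mathbb E_a\Phi(a,\omega)\Phi(a,\omega')|\le qe^{-r/100}\le d^{-4}/2 .$$

Suppose $|g|\le1$ and that $m$ codewords satisfy $\mathbb E_ag(a)\Phi(a,\omega)\ge d^{-2}$. Cauchy–Schwarz gives $m^2d^{-4}\le m+m^2d^{-4}/2$. Hence $m\le2d^4$.

Now let a branching program of width $2^{b+1}$ and length at most $T$ output such a bounded function $g$. A uniformly chosen member of the list of codewords above is a guess of $\omega$. By Fact 4, the list contains $\omega$ with probability at most $2d^4\,2^{-c_0k'}\le d^{-2}$. For a fresh uniform $a$, it follows that
$$\mathbb E[g(a)\Phi(a,\omega)]\le2d^{-2}.\tag{14}$$

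*Step 4: The kernel and the system.* Set
$$J=r^2N,\qquad\beta=\frac M{2d\sqrt J},\qquad\Delta=\beta\sqrt{dr}.$$
Then $\Delta\le\beta d\le B/2$. Fix a small $\eta<\Delta\wedge(B/4)$. For $j\le J$, $0\le i\le T$, and $a\in\{\pm1\}^d$, choose distinct numbers $o_{jia},o'_{ji}\in(0,\eta)$.

Define $\psi(o_{jia})\in\mathbb R\oplus(\mathbb R^d)^J$ to have first coordinate $1/\sqrt2$, block $j$ equal to $a/\sqrt{2d}$, and all other blocks zero. Extend $\psi$ piecewise linearly so that it vanishes outside $(0,B/4)$. Then $\kappa(x,x')=\langle\psi(x),\psi(x')\rangle$ is a normalized kernel.

Draw $\omega_j\in X$ and $a_{ji}\in\{\pm1\}^d$ independently and uniformly. Write $o_{ji}=o_{jia_{ji}}$ and
$$y_{ji}=B-\frac\Delta2\big(1+\Phi(a_{ji},\omega_j)\big).$$
For $i<T$, define
$$f_*(o_{ji})=y_{ji}-o'_{ji},\qquad f_*(y_{ji}-o'_{ji})=o_{j,i+1},$$
and let $f_*=0$ elsewhere. Let $\mathcal D$ be uniform on the states $o_{j0}$. All these states are distinct and lie in $[0,B]$.

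There is a linear function $f$ of $\psi$ with
$$f(o_{jia})=B+\beta(u-d/2)+\frac\beta2\langle a,\omega_j\rangle=B-\beta\big(H(a,\omega_j)-u\big).$$
Its squared RKHS norm is at most
$$2(3B/2)^2+J\beta^2d^2/2=9B^2/2+M^2/8\le M^2 .$$
Its clipped version satisfies $\bar f(o_{jia})=B-\beta(H(a,\omega_j)-u)_+$. At non-query states, $\bar f=0$ and its loss is at most $\eta$.

*Step 5: Comparison of the risks.* At a query, a prediction $B-z$ with $z\ge0$ has loss, up to an error $\eta$, equal to
$$\frac\Delta2(1+\Phi)-z\Phi+(1+\Phi)(z-\Delta)_+.\tag{15}$$
We omit the $O(\eta)$ errors until the end.

For $\bar f$ we have $z=\beta(H-u)_+$. By (11), $\mathbb E[z\Phi]\ge c\Delta r^{-3/2}$. By Hoeffding's inequality, $\mathbb E(z-\Delta)_+\le\beta de^{-2r}$. The expected loss of $\bar f$ at a query is thus at most
$$\frac\Delta2(1+\mathbb E\Phi)-c\Delta r^{-3/2}\le\Delta.\tag{16}$$

For the learner's predictor we may assume $z\in[0,\Delta]$, since projecting onto $[B-\Delta,B]$ does not increase the distance to $y_{ji}$. Condition on $S$, on the learner's randomness, and on a test index $j$ absent from $S$. Then $\omega_j$ and the $a_{ji}$ remain independent and uniform.

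After each query transition, record the predictor's memory together with the last label bit. This pair determines the current state of the system. It is updated using only the next sample $(a_{ji},\Phi(a_{ji},\omega_j))$, so it is the state of a branching program of width $2^{b+1}$. The prediction at the next query is a function of this pair and the fresh vector $a$. By (14) and (15), its expected loss is at least
$$\frac\Delta2(1+\mathbb E\Phi)-2\Delta d^{-2}.$$
Since $d\ge r$, the expected excess loss at each query of an unseen trajectory is at least $c\Delta r^{-3/2}$.

The test index appears in $S$ with probability at most $N/J=r^{-2}$. This event is independent of all $\omega_j$ and $a_{ji}$. On it, (16) shows that the expected excess loss at a query is at least $-\Delta$. At least half of all steps are queries. For large $r$ and small $\eta$, the average excess risk is therefore at least
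$$c\Delta r^{-3/2}=\frac{cM}{2r^2\sqrt{Nd}}.$$
Substituting $d\le4C_1\sqrt b$ and the value of $r$ completes the proof. ∎
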